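\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\SPD}{\textsf{SPD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Consistency Proof for Recursive Fr\'echet Means on the Hilbert Sphere and on Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning methods must average non-Euclidean data that arrive one sample at a time. Chakraborty et al.\ (2018) proposed a recursive Fr\'echet mean on the positive part of the Hilbert sphere, and stated that its variance tends to zero and that its rate of convergence is super linear. We give a short proof of consistency. The inequality between the harmonic and arithmetic means shows that, after central projection, each update is at least as accurate as a Euclidean average. Expanding one square then bounds the mean squared error after $k$ samples by $\sigma^2/k$, with an explicit $\sigma^2$. For bounded samples, the same inequality shows that the squared steps are $O(1/k^2)$. The error itself does not decay super linearly: we prove that the order $1/k$ is attained. We also give an elementary consistency proof, with a rate, for the recursive Stein mean of positive definite matrices.
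\end{abstract}

\section{Introduction}

Covariance descriptors, diffusion tensors and probability densities are common in vision and medical imaging, and none of them form a vector space. The usual substitute for their average is the Fr\'echet mean (FM), which is defined by an optimization problem. When many means are needed, it is much cheaper to keep a running estimate and move it slightly toward each new sample. Salehian et al.\ \cite{salehian} gave such a recursion for symmetric positive definite (SPD) matrices under the Stein metric. Chakraborty et al.\ \cite{source} used it inside a recurrent network and, in order to analyze it, introduced a second recursion on the Hilbert sphere. Their main theoretical result, \cite[Proposition 3]{source}, concerns the consistency and rate of this second recursion.

Recursions that move along geodesics are well understood. In \cite{sturm}, Sturm proved a $1/k$ bound on the mean squared error in spaces of nonpositive curvature by a short induction. Stochastic gradient methods on manifolds were analyzed in \cite{arnaudon,bonnabel}. Positive curvature takes more work: a strong law was proved in \cite{yokota}, and $1/k$ rates on large balls were recently obtained in \cite{bbs}. The barycenters in these works minimize a power of arc length, whereas \cite{source} minimizes a logarithmic cost and uses a different update.

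For matrices, the closest work is that of L\'eka and P\'alfia \cite{lp1,lp2}. They proved a strong law for the means associated with an operator monotone function $f$, and the choice $f(t)=2(t-1)/(t+1)$ gives the Stein recursion. Their theorem \cite[Theorem 4.8]{lp2} is far more general than what is needed here, and holds for operators. Its proof uses contractive flows in the Thompson metric, resolvent estimates, optimal transport and a comparison with scalar stochastic approximation.

The {\bf main contribution} here is a one-line comparison between the update of \cite{source} and a Euclidean average. With it, Sturm's induction works on the sphere with no curvature estimate, no Taylor expansion and no formula for the update. We also determine which readings of the rate claim are true, and we treat the Stein recursion by completing a square. No result of the papers above is used in the proofs.

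\section{Preliminaries: Two distances and two recursions}

We begin with the objects studied in \cite{source}.

\medskip\noindent
{\bf The Stein metric on $\SPD(n)$:} For $n\times n$ SPD matrices $A,B$, let
\[
d^2(A,B)=\log\det\tfrac{A+B}{2}-\tfrac12\log\det(AB);
\]
see \cite{sra}. This quantity is invariant under the congruences $A\mapsto gAg^T$, and closed $d$-balls are compact.

\medskip\noindent
{\bf The positive part of the Hilbert sphere:} Let $\HH$ be the set of nonnegative unit vectors in a separable real $L^2$ space, and let
\[
d_S^2(x,y)=-\log\ip{x}{y}^2\in[0,\infty].
\]
Let $\Phi(A)\in\HH$ be the centered Gaussian density with covariance $A$, normalized in $L^2(\mathbf{R}^n)$. Before normalization, two such densities have inner product $\det(2\pi(A+B))^{-1/2}$. This gives the isometry $d_S(\Phi(A),\Phi(B))=d(A,B)$ of \cite{source}.

\medskip\noindent
{\bf Fr\'echet mean and variance:} An FM of a random point $x\in\HH$ is a point $m\in\HH$ at which $\E\,d_S^2(x,m)$ is finite and minimal. The definition on $\SPD(n)$ is the same, with $d$ in place of $d_S$. The weighted FM (wFM) of finitely many points is the FM of the law that gives them those weights. On $\HH$ it always exists and is unique (Section \ref{s:remarks}). We put $\Var(x)=\inf_{z\in\HH}\E\,d_S^2(x,z)$. Since $\|x-y\|^2=2-2\ip{x}{y}\le d_S^2(x,y)$,
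\begin{equation}\label{eq:var}
\E\|x-\E x\|^2\le\Var(x).
\end{equation}
Our upper and lower bounds hold for both of these variances.

\medskip\noindent
{\bf The recursion on $\HH$:} Let $x_1,x_2,\ldots$ be i.i.d.\ points of $\HH$ whose law has an FM $\mu$. Set $m_1=x_1$ and
\begin{equation}\label{eq:rec}
m_k=\argmin_{m\in\HH}\ \bigl[(1-w_k)\,d_S^2(m_{k-1},m)+w_k\,d_S^2(x_k,m)\bigr].
\end{equation}
Unless stated otherwise, the weights are the Euclidean ones, $w_k=1/k$.

\medskip\noindent
{\bf The recursion on $\SPD(n)$:} Let $X_1,X_2,\ldots$ be i.i.d.\ matrices whose law has an FM $M^*$. Set $M_1=X_1$ and, with $T_k=M_{k-1}^{-1}X_k$,
\begin{equation}\label{eq:stein}
M_k=M_{k-1}\left[\sqrt{T_k+\tfrac{(2w_k-1)^2}{4}(I-T_k)^2}-\tfrac{2w_k-1}{2}(I-T_k)\right].
\end{equation}

\section{A short way to prove consistency on $(\HH,d_S)$}

\paragraph{What has to be proved?}
The authors of \cite{source} assume that the samples lie in a ball of suitable radius. Their Proposition 3 asserts that {\bf (a)} $\Var(m_k)\to0$, and {\bf (b)} the rate of convergence is ``super linear''. The paper does not define this term. Its proofs are in a separate supplement, which we were unable to consult. We prove (a) for every law that has an FM, and then examine the natural readings of (b). All our proofs are in the supplement at the end of this paper; the main argument is Section \ref{s:main}.

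\paragraph{Key Observation.}
The optimality condition for a logarithmic cost involves ratios of inner products. The reciprocals of these ratios are linear in the following classical coordinates.

\begin{definition}
For $x,z\in\HH$ with $\ip{x}{z}>0$, the central (gnomonic) projection of $x$ onto the tangent plane at $z$ is $P_zx=x/\ip{x}{z}$. It satisfies
\begin{equation}\label{eq:norm}
\|P_zx\|^2=\exp d_S^2(x,z)\ \ge\ 1+d_S^2(x,z).
\end{equation}
\end{definition}

\paragraph{Proposed Idea.}
We {\bf (i)} write down the optimality condition, {\bf (ii)} take reciprocals, and {\bf (iii)} expand a square. Step (i) is a spherical form of the Kuhn--Tucker condition for log-optimal portfolios \cite[Chapter 16]{cover}.

\begin{proposition}\label{p:opt}
If $m$ is an FM of a random point $x\in\HH$, then for all $z\in\HH$,
\[
\E\,\frac{\ip{x}{z}}{\ip{x}{m}}\le\ip{m}{z}.
\]
\end{proposition}

Step (ii) gives the comparison. In the tangent plane at any $z$, the projected wFM is at least as close to $z$ as the Euclidean average of the projected points.

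\begin{proposition}\label{p:comp}
Let $m$ be the wFM of $y_1,\ldots,y_N\in\HH$ with positive weights $p_i$ summing to $1$. If $z\in\HH$ and all $\ip{y_i}{z}>0$, then $\ip{m}{z}>0$ and
\[
\|P_zm\|\le\Bigl\|\sum_ip_i\,P_zy_i\Bigr\|.
\]
\end{proposition}

\paragraph{Consistency and rate.}
Step (iii) gives the main result. Let
\[
\sigma^2=\E\exp d_S^2(x_1,\mu)-1,
\]
which is the mean squared tangent of the angle between $x_1$ and $\mu$.

\begin{proposition}\label{p:main}
{\bf (a)} For all $k\ge1$,
\[
\Var(m_k)\le\E\,d_S^2(m_k,\mu)\le\frac{\sigma^2}{k}.
\]
{\bf (b)} If the samples lie in a set of finite $d_S$-diameter $D$, then $\sigma^2\le e^{D^2}-1$ and, for all $k\ge2$,
\[
d_S^2(m_k,m_{k-1})\le\frac{e^{D^2}-1}{k^2}.
\]
\end{proposition}

The image under $\Phi$ of a Stein ball of any radius has finite diameter. So does a $d_S$-ball of radius less than $\sqrt{\log2}$, since its angular radius is less than $\pi/4$. Thus Proposition \ref{p:main} gives consistency in the setting of \cite{source}, and controls the bias as well as the variance. A truncation removes all restrictions on the radius.

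\begin{proposition}\label{p:general}
Even if $\sigma^2=\infty$, we have $\Var(m_k)\le\E\,d_S^2(m_k,\mu)\to0$.
\end{proposition}

\paragraph{Is the rate super linear?}
If the phrase means that the squared distance between successive estimates decays faster than $1/k$, then Proposition \ref{p:main}(b) proves it. If it means that the variance is $o(1/k)$, or that the ratio of successive errors tends to zero, then it is false, however small the ball.

\begin{proposition}\label{p:lower}
Let $x_1$ be uniform on two points of $\HH$ at angle $2\beta$, where $0<\beta\le\pi/8$. Then for all $k\ge1$,
\[
\Var(m_k)\ge\E\|m_k-\E m_k\|^2\ge\frac{\beta^2}{\pi^2k}.
\]
Moreover, there is no sample path on which $d_S(m_k,\mu)=o(1/k)$.
\end{proposition}

\noindent
{\bf Remarks.} The recursion also tracks the batch FM $m_k^*$ of $x_1,\ldots,x_k$, in the sense that $\E\|m_k-m_k^*\|^2\le4\sigma^2/k$. Consistency holds for all deterministic weights $w_k\in(0,1)$ with $w_k\to0$ and $\sum_kw_k=\infty$. Both facts are checked in Section \ref{s:remarks}.

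\section{A direct way to prove consistency on $\SPD(n)$}

\paragraph{Why is the isometry not enough?}
In \cite{source}, consistency of \eqref{eq:stein} is inferred from that of \eqref{eq:rec} through $\Phi$. However, $\Phi$ is not onto, and \eqref{eq:rec} leaves its image. Take $n=1$ and $x_i=\Phi(X_i)$ with $X_1\ne X_2$. Then $m_2$ is a multiple of $\Phi(X_1)+\Phi(X_2)$. This is not a Gaussian, because the functions $e^{-ct^2}$, $c>0$, are linearly independent. Hence $m_2\ne\Phi(M_2)$, and the matrix recursion needs its own argument.

\paragraph{Proposed Idea.}
Both the FM and \eqref{eq:stein} commute with congruences, so we normalize $M^*=I$. We measure the error by
\[
V(M)=\tr(M+M^{-1}-2I)\ge0,
\]
and replace the central projection by the Cayley transform
\[
Z_k=(X_k-I)(X_k+I)^{-1}.
\]
This matrix is symmetric, with operator norm $\|Z_k\|<1$, and optimality of $M^*$ gives $\E Z_k=0$. The variational inequality for the parallel sum, due to Anderson and Duffin \cite{ad}, bounds the effect of one update.

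\begin{proposition}\label{p:step}
For $k\ge2$, write $M=M_k$, $A=M_{k-1}$, $Z=Z_k$, $w=w_k\in(0,1)$ and $s=w/(1-w)$. Then
\[
(1-s\|Z\|^2)\,V(M)\le(1-w)V(A)+2w\tr\bigl(Z(A-A^{-1})\bigr)+ws\,\bigl(V(A)+4n\bigr).
\]
\end{proposition}

\paragraph{Consistency and rate.}
The middle term on the right has conditional mean zero, and the last term is of order $w^2$. What remains is a contraction, of strength $\gamma=1-\E\|Z_1\|^2>0$.

\begin{proposition}\label{p:spd}
Almost surely, $d^2(M_k,M^*)=O(k^{-\gamma})$. If the samples lie in a Stein ball of any finite radius, then also $\E\,d^2(M_k,M^*)=O(k^{-\gamma})$.
\end{proposition}

We do not claim that the exponent $\gamma$ is optimal.

\section{Conclusions}

Recursive means make averaging practical for non-Euclidean data. For the estimator of \cite{source} on the Hilbert sphere, one use of the harmonic--arithmetic mean inequality reduces consistency to the usual computation of the variance of a sample average. For bounded samples, the mean squared error is $O(1/k)$, which cannot be improved, and the squared steps are $O(1/k^2)$. The Stein recursion is a different estimator, and its consistency follows from a single trace inequality.

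\appendix
\section*{Supplement}

\section{The main argument}\label{s:main}

\begin{proof}[Proof of Proposition \ref{p:opt}]
The cost at $m$ is finite, so $\ip{x}{m}>0$ almost surely. For $t>0$, comparing $m$ with $(m+tz)/\|m+tz\|\in\HH$ gives
\[
\E\log\Bigl(1+t\,\frac{\ip{x}{z}}{\ip{x}{m}}\Bigr)\le\log\|m+tz\|\le t\ip{m}{z}+\frac{t^2}{2}.
\]
Divide by $t$, let $t\downarrow0$, and apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:comp}]
Let $r_i=\ip{y_i}{z}/\ip{y_i}{m}>0$. Proposition \ref{p:opt} gives $\ip{m}{z}\ge\sum_ip_ir_i>0$. By the harmonic--arithmetic mean and Cauchy--Schwarz inequalities,
\[
\|P_zm\|=\frac1{\ip{m}{z}}\le\frac1{\sum_ip_ir_i}\le\sum_i\frac{p_i}{r_i}
=\Bigl\langle\sum_ip_iP_zy_i,\,m\Bigr\rangle\le\Bigl\|\sum_ip_iP_zy_i\Bigr\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:main}]
{\bf (a)} We may assume $\sigma^2<\infty$. Write $P=P_\mu$ and $w=w_k$. By Proposition \ref{p:comp} and induction, almost surely $Pm_k$ is defined and
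\[
\|Pm_k\|^2\le(1-w)^2\|Pm_{k-1}\|^2+2w(1-w)\ip{Pm_{k-1}}{Px_k}+w^2\|Px_k\|^2.
\]
Since $x_k$ is independent of $m_{k-1}$, Proposition \ref{p:opt} with $m=\mu$ and $z=m_{k-1}$ gives $\E\ip{Pm_{k-1}}{Px_k}\le1$. Hence $v_k=\E\|Pm_k\|^2-1$ satisfies $v_1=\sigma^2$ and
\begin{equation}\label{eq:v}
v_k\le(1-w)^2v_{k-1}+w^2\sigma^2.
\end{equation}
For $w=1/k$ this reads $k^2v_k\le(k-1)^2v_{k-1}+\sigma^2$, so $v_k\le\sigma^2/k$. Now use \eqref{eq:norm}.

{\bf (b)} Let $K$ be the given set and $\delta=e^{-D^2/2}$, so that $\ip{y}{y'}\ge\delta$ on $K$. By Proposition \ref{p:opt}, an FM $m$ of any random point $x$ satisfies $\ip{m}{y}\ge\E\ip{x}{y}$. For $y\in K$ we get $\ip{\mu}{y}\ge\delta$ and, by induction, $\ip{m_k}{y}\ge\delta$. The first bound gives $\sigma^2\le\delta^{-2}-1$. The second lets us apply Proposition \ref{p:comp} with $z=m_{k-1}$. As $\ip{z}{P_zx_k}=1$,
\[
d_S^2(m_k,z)\le\|(1-w)z+wP_zx_k\|^2-1=w^2\bigl(\|P_zx_k\|^2-1\bigr)\le w^2(\delta^{-2}-1).\qedhere
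\]
\end{proof}

\section{Arbitrary laws and the lower bound}

\begin{proof}[Proof of Proposition \ref{p:general}]
Write $P=P_\mu$, $w=w_k$ and $a_k=\ip{m_k}{\mu}$. Apply Proposition \ref{p:opt} to the two-point mean $m_k$, first with $z=m_{k-1}$ and then with $z=\mu$. Since inner products in $\HH$ lie in $[0,1]$,
\begin{equation}\label{eq:two}
\ip{m_k}{m_{k-1}}\ge1-w,\qquad a_k\ge(1-w)a_{k-1}+\frac{w}{\ip{Px_k}{m_k}}.
\end{equation}
The first inequality says that $\|m_k-m_{k-1}\|\le\sqrt{2w}$. Using $1/t\ge2-\min(t,2)$ for $t>0$, we obtain
\[
\frac1{\ip{Px_k}{m_k}}\ge2-\ip{Px_k}{m_{k-1}}-\min\bigl(\sqrt{2w}\,\|Px_k\|,\,2\bigr).
\]
The expectation $\varepsilon_k$ of the minimum tends to $0$ by dominated convergence. Also, $\E\ip{Px_k}{m_{k-1}}\le\E a_{k-1}$ by Proposition \ref{p:opt}. So $e_k=1-\E a_k\ge0$ satisfies
\begin{equation}\label{eq:e}
e_k\le(1-2w)e_{k-1}+w\varepsilon_k.
\end{equation}
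Put $w=1/k$, multiply by $k(k-1)$ and sum. This gives $e_k\le\frac1k\sum_{j=2}^k\varepsilon_j\to0$, so $d_S^2(m_k,\mu)=-2\log a_k\to0$ in probability.

By \eqref{eq:two}, we also have $a_k\ge(1-w)a_{k-1}+w\ip{x_k}{\mu}$. Since $-\log$ is convex, $d_S^2(m_k,\mu)$ is at most a deterministic convex combination of the variables $d_S^2(x_j,\mu)$, $j\le k$. These are integrable and identically distributed. Hence the sequence $d_S^2(m_k,\mu)$ is uniformly integrable, and its expectation tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
Let $m$ be the wFM of points $y_i$ with weights $p_i$, and let $g=\sum_ip_iP_my_i$. Proposition \ref{p:opt} with $z=g/\|g\|$ gives $\|g\|^2\le\ip{m}{g}=1$, so $m=g$. In particular, a wFM of two points lies on the arc between them.

Parametrize the arc between the two sample values by the angle in $[-\beta,\beta]$. Then $x_k$ has angle $\varphi_k=\pm\beta$. Let $\theta_k$ be the angle of $m_k$. The tangential component of $m=g$ shows that $\mu$ has angle $0$, and that for $k\ge2$,
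\begin{equation}\label{eq:tan}
(k-1)\tan(\theta_k-\theta_{k-1})=\tan(\varphi_k-\theta_k).
\end{equation}
If $\theta_k=o(1/k)$ on some path, the left side tends to $0$ while the right side tends to $\tan\beta$ in absolute value. This proves the last assertion.

Now regard the $\varphi_j$ as variables in $[-\beta,\beta]$. By \eqref{eq:tan}, $|\theta_k-\theta_{k-1}|\le|\varphi_k-\theta_k|\le\pi/4$, so
\[
q_k=\frac{\cos^2(\theta_k-\theta_{k-1})}{\cos^2(\varphi_k-\theta_k)}\in[1,2].
\]
Implicit differentiation gives $\mathrm{d}\theta_k=(1-t_k)\,\mathrm{d}\theta_{k-1}+t_k\,\mathrm{d}\varphi_k$, where $t_k=q_k/(k-1+q_k)\in[\frac1k,\frac2{k+1}]$. With $t_1=1$, we get for $j\le k$
\[
\frac{\partial\theta_k}{\partial\varphi_j}=t_j\prod_{i=j+1}^k(1-t_i)\ge\frac1j\prod_{i=j+1}^k\frac{i-1}{i+1}=\frac{j+1}{k(k+1)}.
\]
Averaging over the sign of $\varphi_j$ yields $\E[\theta_k\varphi_j]\ge\beta^2\frac{j+1}{k(k+1)}$. Thus $\theta_k$ has covariance at least $\beta^2/2$ with $\varphi_1+\cdots+\varphi_k$, whose variance is $k\beta^2$. By Cauchy--Schwarz, the variance of $\theta_k$ is at least $\beta^2/(4k)$.

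Let $m_k'$, with angle $\theta_k'$, be an independent copy of $m_k$. A chord is at least $2/\pi$ times its arc, so
\[
\E\|m_k-\E m_k\|^2=\tfrac12\E\|m_k-m_k'\|^2\ge\frac{2}{\pi^2}\E(\theta_k-\theta_k')^2\ge\frac{\beta^2}{\pi^2k}.
\]
Together with \eqref{eq:var}, this completes the proof.
\end{proof}

\section{The Stein recursion}

\begin{proof}[Proof of Proposition \ref{p:step}]
Write $X=X_k$. We first check that
\begin{equation}\label{eq:stat}
M^{-1}=2(1-w)(M+A)^{-1}+2w(M+X)^{-1}.
\end{equation}
For this check we may apply a congruence making $A=I$ and $X$ diagonal. By \eqref{eq:stein}, $M$ is then diagonal, and corresponding entries $r>0$ of $M$ and $t$ of $X$ satisfy $r^2+(2w-1)(1-t)r=t$. This is equivalent to $\frac1r=\frac{2(1-w)}{r+1}+\frac{2w}{r+t}$, as required.

Let $B:C=(B^{-1}+C^{-1})^{-1}=B-B(B+C)^{-1}B$ be the parallel sum. By the second expression, \eqref{eq:stat} gives
\begin{equation}\label{eq:par}
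2M=4(1-w)(M:A)+4w(M:X).
\end{equation}
By the first expression, \eqref{eq:stat} also gives \eqref{eq:par} with $M,A,X$ replaced by their inverses. For every symmetric $Y$,
\[
4(B:C)\preceq(I+Y)B(I+Y)+(I-Y)C(I-Y),
\]
because the right side minus the left is $R^T(B+C)R$ with $R=Y+(B+C)^{-1}(B-C)$.

Use this in \eqref{eq:par}, with $Y=-sZ$ for $M:A$ and $Y=Z$ for $M:X$. The terms $ZM+MZ$ cancel since $(1-w)s=w$. Moreover, $(1-w)s^2+w=s$ and $(I-Z)X(I-Z)=I-Z^2$. We are left with
\[
M-sZMZ\preceq(1-w)(I+sZ)A(I+sZ)+w(I-Z^2).
\]
The same holds with $(M,A,Z)$ replaced by $(M^{-1},A^{-1},-Z)$. Add the traces of the two inequalities. Writing $W_B=B+B^{-1}-2I\succeq0$ and using $s-w=ws$, we get
\[
V(M)-s\tr(Z^2W_M)\le(1-w)V(A)+2w\tr\bigl(Z(A-A^{-1})\bigr)+ws\tr\bigl(Z^2(W_A+4I)\bigr).
\]
Finally, $Z^2\preceq\|Z\|^2I\preceq I$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:spd}]
The gradient of $d^2(X,M)$ in $M$ is $(X+M)^{-1}-\frac12M^{-1}$. It is bounded uniformly in $X$ for $M$ near $I$, so we may differentiate under the expectation at the minimizer $M^*=I$. As $Z_k=I-2(X_k+I)^{-1}$, this gives $\E Z_k=0$. If $\gamma=1$, then $X_k=M_k=I$ almost surely, so assume $\gamma<1$.

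Let $V_k=V(M_k)$, and keep the notation of Proposition \ref{p:step}. For $w\le1/3$,
\[
(1-s\|Z\|^2)^{-1}=1+w\|Z\|^2+O(w^2),\qquad\bigl|\tr\bigl(Z(A-A^{-1})\bigr)\bigr|\le V_{k-1}+2n.
\]
That proposition therefore gives, with an absolute constant $c$,
\[
V_k\le(1-w+w\|Z\|^2)V_{k-1}+2w\tr\bigl(Z(A-A^{-1})\bigr)+cw^2(V_{k-1}+n).
\]
Let $\E_{k-1}$ denote expectation given $X_1,\ldots,X_{k-1}$. Then
\begin{equation}\label{eq:V}
\E_{k-1}V_k\le(1-\gamma w+cw^2)V_{k-1}+cnw^2.
\end{equation}

We finish with the standard device of Robbins and Siegmund \cite{rs}. Put $w=1/k$ and $U_k=k^\gamma V_k+n$. Since $k^\gamma(1-\gamma/k+c/k^2)=(k-1)^\gamma(1+O(k^{-2}))$, there is a constant $c'$ such that
\[
\E_{k-1}U_k\le(1+c'k^{\gamma-2})\,U_{k-1}\qquad(k\ge3).
\]
The products $\Pi_k=\prod_{j=3}^k(1+c'j^{\gamma-2})$ are bounded because $\gamma<1$. Conditionally on $X_1,X_2$, the sequence $(U_k/\Pi_k)_{k\ge2}$ is a nonnegative supermartingale, so it is almost surely bounded. Thus $V_k=O(k^{-\gamma})$ almost surely. If the samples lie in a ball, then $U_2$ is bounded by compactness, and $\E U_k\le\Pi_k\E U_2$ gives $\E V_k=O(k^{-\gamma})$.

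Both bounds pass to $d^2$, since for $M$ with eigenvalues $\lambda_i$,
\[
d^2(M,I)=\frac12\sum_i\log\Bigl(1+\frac{\lambda_i+\lambda_i^{-1}-2}{4}\Bigr)\le\frac{V(M)}{8}.\qedhere
\]
\end{proof}

\section{Details for the remarks}\label{s:remarks}

\noindent
{\bf The wFM on $\HH$ is well defined:} The function $m\mapsto\prod_i\ip{y_i}{m}^{p_i}$ is concave and weakly continuous on the nonnegative part of the unit ball, which is weakly compact. It is homogeneous of degree one and has a positive maximum. Its maximizers thus form a nonempty convex subset of the unit sphere, which must be a single point. Uniqueness and weak compactness make this point weakly continuous in the $y_i$. It is then norm continuous, since it has norm one. In particular, $m_k$ is a measurable function of $x_1,\ldots,x_k$.

\medskip\noindent
{\bf The batch mean:} Apply Proposition \ref{p:comp} with $N=k$, $p_i=1/k$ and $z=\mu$, and expand the square. For $i\ne j$, Proposition \ref{p:opt} gives $\E\ip{P_\mu x_i}{P_\mu x_j}\le1$, so $\E\|P_\mu m_k^*\|^2\le1+\sigma^2/k$. Hence both $\E\|m_k^*-\mu\|^2$ and $\E\|m_k-\mu\|^2$ are at most $\sigma^2/k$, and $\E\|m_k-m_k^*\|^2\le4\sigma^2/k$.

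\medskip\noindent
{\bf Other weights:} The derivations of \eqref{eq:v}, \eqref{eq:e} and \eqref{eq:V} do not use $w_k=1/k$. Suppose that $w_k\to0$ and $\sum_kw_k=\infty$, and in the matrix case that the samples lie in a ball. For large $k$, both \eqref{eq:e} and the expectation of \eqref{eq:V} have the form
\[
0\le u_k\le(1-bw_k)u_{k-1}+o(w_k),\qquad b>0,
\]
with $u_k$ finite. For each $\eta>0$, we then eventually have $(u_k-\eta)_+\le(1-bw_k)(u_{k-1}-\eta)_+$. Hence $u_k\to0$. The uniform integrability argument in Proposition \ref{p:general} is unchanged, so both recursions converge to their FM in mean square.

\end{document}
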